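# RETURN-TIME WEIGHTS FOR THE SEMI-RECURSIVE CONDITIONAL DISTRIBUTION ESTIMATOR UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-recursive kernel estimator of a conditional distribution function divides each kernel weight by an unknown small-ball probability. The reciprocal of this probability is a mean return time, and we replace it by the observed return time. The data are stationary and strongly mixing, the conditional distribution is Hölder continuous, and the law of each response given the present and past covariates depends only on the present one. Under undersmoothing and a mixing–bandwidth condition, which is sharp for nonsummable power rates with exponent below one, the studentized estimator behaves asymptotically as if the responses were independent. No joint small-ball condition is needed. For bandwidths at a fixed quantile of the nearest-neighbour distance, the limit is a Dirichlet process, whatever the mixing rate.

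*2020 Mathematics Subject Classification.* 62G05, 62G20, 60F05, 60G10.

*Key words and phrases.* Semi-recursive estimator, conditional distribution, functional data, strong mixing, return times, Dirichlet process.

## 1. Introduction

Kernel estimation of a conditional distribution given a functional variable was developed by Ferraty, Laksaci and Vieu [10]. For strongly mixing data, Masry [16] proved asymptotic normality for the regression function, and Ezzahrioui and Ould-Saïd [8] for conditional quantiles. These theorems combine a mixing rate with a bound on the probability that two observations fall in the same small ball. Laïb and Louani [13] treat ergodic data, assuming martingale-difference errors and a factorization of the conditional small-ball probabilities.

Recursive kernel estimators go back to Wolverton and Wagner [21]. Amiri [2] proved their asymptotic normality in finite dimension, under strong mixing and a bound on joint densities. Amiri, Crambes and Thiam [3] considered functional covariates, and Merai [17] recently treated conditional distributions and quantiles for independent real data. Our starting point is the estimator of Bouadjemi [6], which gives the $i$-th observation the weight $K_i/E[K_i]$. Two features of that paper motivate this one. The numbers $E[K_i]$ are unknown, so the estimator cannot be computed. Also, its limit theorem invokes six hypotheses but states five, none of which prevents the visits to a small ball from clustering.

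By Kac's formula [12], $1/E[K_i]$ is a mean return time. **What happens if it is replaced by the return time actually observed?** The estimator becomes computable, and it also becomes insensitive to clustering, because the first visit of a cluster takes almost all of the cluster's weight. Under the exogeneity assumption (A3) below, which does not condition on past responses, we obtain three results.

- Under the bandwidth conditions (A4), the studentized error has asymptotically the law it would have with independent responses. It is asymptotically normal exactly when the longest waiting time is negligible (Theorem 3.1). Neither a joint small-ball bound nor a lower bound on the bandwidth is assumed.
- At the boundary of consistency, the estimator converges to Ferguson's Dirichlet process [9], with no condition on the mixing rate (Theorem 3.5).
- There is a model satisfying the five stated hypotheses of [6] in which the original estimator is inconsistent and the new one is asymptotically normal (Proposition 3.6).

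Several ideas used here have earlier sources. Spacings replace inverse densities in Priestley and Chao [18] and in Lewbel and Schennach [14]. Ferro and Segers [11] use inter-exceedance times to study clusters of extremes. The exponential law of waiting times under strong mixing is due to Loynes [15]; see also Abadi and Saussol [1]. For independent trials with success probabilities close to $\theta/i$, the scale-invariant Poisson limit and its spacings are classical [4, 5]. We know of no earlier use of return times as the weights of a recursive kernel estimator.

Section 2 defines the estimator and Section 3 states the results. The proofs of the auxiliary results, of Theorem 3.5 and of Proposition 3.6 are in the Appendix.

## 2. Model and Notations

Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary, with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space.

**Definition 2.1.** For $k\ge1$, let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all events $A$ determined by the observations up to time $j$, and all events $B$ determined by those from time $j+k$ on. Put $\alpha(0)=1$. The sequence is *strongly mixing* if $\alpha(k)\to0$.

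Strong mixing is assumed throughout. We use two standard facts [7, 20]. First, two variables bounded by $1$ and separated by $k$ time units have covariance at most $4\alpha(k)$ in modulus, or $16\alpha(k)$ if they are complex. Second, adjoining an independent i.i.d. sequence does not increase $\alpha$.

Fix $x\in\mathcal F$. Write $F^x(y)=P(Y_1\le y\mid X_1=x)$ and $\phi_x(r)=P(d(x,X_1)<r)$. Let $K:[0,\infty)\to[0,1]$ vanish on $[1,\infty)$, let $H$ be a distribution function, and put
$$K_i=K(d(x,X_i)/a_i),\qquad H_i=H((y-Y_i)/b_i),\qquad p_i=E[K_i]>0 .$$
The estimator of [6] is
$$\widehat F^x_n(y)=\frac{\sum_{i\le n}p_i^{-1}K_iH_i}{\sum_{i\le n}p_i^{-1}K_i}.$$

Let $(U_i)$ be i.i.d. uniform on $[0,1]$ and independent of the data. Call $i$ a *visit* if $I_i:=1\{U_i<K_i\}=1$. This has probability $p_i$. For the uniform kernel $K=1_{[0,1)}$ there is no randomization, and a visit means $d(x,X_i)<a_i$.

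Let $T_i$ be the last visit up to time $i$, or $0$ if there is none. The *return-time estimator* is
$$\widetilde F_n^x(y)=\frac1{T_n}\sum_{i=1}^nW_iH_i,\qquad W_i=I_i\,(i-T_{i-1}),$$
with $0/0=0$. Note that $\sum_{i\le n}W_i=T_n$. We also put
$$V_n^2=\sum_{i=1}^nW_i^2+(n-T_n)^2,\qquad M_n=\max(W_1,\dots,W_n,\,n-T_n).$$
All these quantities are observable and can be updated recursively. Finally, let
$$\bar p_n=\frac1n\Big(1+\sum_{n/2<i\le n}p_i\Big),\qquad A(h)=\sum_{0\le k\le h}\alpha(k),\qquad \rho(h)=\frac{nA(h)}{h^2}.$$
The letters $c,C$ denote positive constants that may change from line to line.

## 3. The Main Results

We use the following assumptions.

**(A1)** The sequences $a_i,b_i$ are nonincreasing and tend to $0$. For some $\beta_1,\beta_2>0$, all $x_1,x_2$ within distance $a_1$ of $x$, and all real $y_1,y_2$,
$$|F^{x_1}(y_1)-F^{x_2}(y_2)|\le C\big(d(x_1,x_2)^{\beta_1}+|y_1-y_2|^{\beta_2}\big).$$

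**(A2)** $H$ has a density $H'$, and $\int|t|^{\beta_2}H'(t)\,dt<\infty$.

**(A3)** $P(Y_i\le y\mid X_1,\dots,X_i)=F^{X_i}(y)$ almost surely, for all $i$ and $y$.

**(A4)** (i) $\bar p_n\,A\big(\sqrt{n/\bar p_n}\big)\to0$; (ii) $\sqrt{\bar p_n/n}\,\sum_{i\le n}(a_i^{\beta_1}+b_i^{\beta_2})\to0$.

Assumptions (A1), (A2) and (A4)(ii) correspond to the smoothness and bias conditions of [6].

Assumption (A3) is not made in [6] or [16]. It holds when $Y_i=r(X_i,\varepsilon_i)$ for a stationary sequence $(\varepsilon_i)$ independent of $(X_i)$, so the errors may be serially dependent. It also holds when $(X_i)$ is Markov and $Y_i$ is a function of $X_{i+1}$.

If $\sum\alpha(k)<\infty$, then (A4)(i) says only that $\bar p_n\to0$. If $\alpha(k)=O(k^{-a})$ with $0<a<1$, it follows from $n^{1-a}\bar p_n^{1+a}\to0$. Suppose that $\phi_x(r)=O(r^q)$ for every $q$, as for Brownian curves. Then (A4)(ii) gives $a_{\lceil n/2\rceil}=O((n\bar p_n)^{-1/(2\beta_1)})$, which forces $n\bar p_n=n^{o(1)}$. In this case every polynomial mixing rate gives (A4)(i).

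Fix $y$, and write $F=F^x(y)$ and $\sigma^2=F(1-F)$. Let $(B_i)$ be i.i.d. Bernoulli variables with mean $F$, independent of everything else. Put
$$Z_n=\frac{T_n}{V_n}\big(\widetilde F_n^x(y)-F\big),\qquad S_n^*=\sum_{i=1}^nW_i(B_i-F),\qquad Z_n^*=\frac{S_n^*}{V_n}.$$

**Theorem 3.1.** *Under (A1)–(A4), for every bounded Lipschitz function $f$,*
$$E f(Z_n)-Ef(Z_n^*)\to0. \tag{3.1}$$
*Consequently:*

*(i) for every $z>0$, $\ \limsup_n P(|Z_n|>z)\le2e^{-2z^2}$;*

*(ii) if $0<F<1$, then $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$ if and only if $M_n/V_n\to0$ in probability.*

Thus $\widetilde F_n^x(y)\pm zV_n/T_n$ is an asymptotically conservative confidence interval however the visits cluster. It need not shrink. It does shrink when $M_n/V_n\to0$, because $V_n^2\le nM_n$.

*Proof.* Put $G_i=F^{X_i}(Y_i)$ and $\xi_i=I_i(1\{G_i\le F\}-F)$. We use the decomposition
$$T_n\big(\widetilde F_n^x(y)-F\big)=S_n+\Delta_n,\qquad S_n=\sum_{i=1}^nW_i\xi_i,$$
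and the three lemmas stated below. Lemmas 3.2 and 3.3(a), with (A4)(ii), give $\Delta_n/V_n\to0$ in probability.

Fix $\delta\in(0,1)$ and take $v=v_n$ from Lemma 3.3. The pairs $(S_n^*/v,V_n^2/v^2)$ are tight. Consider a subsequence along which they converge in law. Since $V_n/v$ is tight, Lemma 3.4 extends to $\gamma=0$. Hence $S_n/v$ is tight by Lévy's continuity theorem, and Lemma 3.4 shows that $(S_n/v,V_n^2/v^2)$ has the same limit. As $P(V_n<v/2)<\delta$ for large $n$, the upper limit of the modulus in (3.1) is at most $4\delta\|f\|_\infty$. This proves (3.1).

Hoeffding's inequality, applied given the weights, yields $P(|Z_n^*|>z)\le2e^{-2z^2}$, and (i) follows. The "if" part of (ii) is Lindeberg's theorem, again applied given the weights.

Conversely, suppose that $Z_n^*$ converges to $\mathcal N(0,\sigma^2)$. Its moments converge too, by the tail bound just obtained. Put $\omega_i=W_i/V_n$. The second moment gives $\sum\omega_i^2\to1$ in probability, so $(n-T_n)/V_n\to0$. The third and fourth moments are
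$$\sigma^2(1-2F)\,E\sum\omega_i^3\qquad\text{and}\qquad3\sigma^4E\Big(\sum\omega_i^2\Big)^2+\sigma^2(1-6\sigma^2)\,E\sum\omega_i^4 .$$
The numbers $1-2F$ and $1-6\sigma^2$ cannot both vanish. Hence $\max_i\omega_i\to0$ in probability. □

**Lemma 3.2.** *Assume (A1)–(A3). On $\{I_i=1\}$, the variable $G_i$ is uniform on $[0,1]$ given $I_1,\dots,I_i$. Moreover,*
$$E|\Delta_n|\le C\sum_{i\le n}(a_i^{\beta_1}+b_i^{\beta_2}).$$

For $t\le n$, let $R_t$ be the first visit in $[t,n]$, or $\infty$ if there is none. Put $w_t=\min(R_t,n)-t+1$.

**Lemma 3.3.** *(a) For every $c>0$, $\ P(V_n^2<cn/\bar p_n)\le4c$.*

*(b) Assume (A4)(i). Fix $\delta\in(0,1)$, and let $v=v_n$ be the least integer with $P(V_n\le v)\ge\delta$. Then $\rho(v)\to0$, $E\sum_t\min(w_t,v)=O(v^2)$, and $V_n/v$ is tight.*

**Lemma 3.4.** *Assume (A1)–(A3) and (A4)(i). For $s\in\mathbb R$ and $\gamma>0$,*
$$E\,e^{\mathrm isS_n/v-\gamma V_n^2/v^2}-E\,e^{\mathrm isS_n^*/v-\gamma V_n^2/v^2}\to0 .$$

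Our second theorem concerns bandwidths at the boundary of consistency. It does not use (A4).

**Theorem 3.5.** *Assume (A1)–(A3). Suppose that $K$ is nonincreasing, that $p_n\to0$, and that for some $\theta\in(0,\infty)$*
$$E\prod_{i=1}^n\big(1-K(d(x,X_i)/a_n)\big)\to e^{-\theta}. \tag{3.2}$$
*Then the finite-dimensional distributions of $y\mapsto\widetilde F_n^x(y)$ converge to those of the Dirichlet process with parameter $\theta F^x$. In particular, if $0<F<1$,*
$$\widetilde F_n^x(y)\xrightarrow{\mathcal D}\mathrm{Beta}\big(\theta F,\ \theta(1-F)\big).$$

For independent data, (3.2) means $np_n\to\theta$. For the uniform kernel it reads
$$P\Big(\min_{i\le n}d(x,X_i)\ge a_n\Big)\to e^{-\theta}.$$
If $d(x,X_1)$ has a continuous law and $\phi_x(r)>0$ for all $r>0$, such bandwidths exist for every $\theta$ and every strongly mixing sequence. The dependence affects the limit only through $\theta$.

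**Proposition 3.6.** *(a) There is a model with Brownian covariates and $\alpha(k)=O(e^{-k^2})$, satisfying (A1)–(A4) and hypotheses (H1)–(H5) of [6], in which $\widehat F_n^x(y)$ is not consistent while $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$ and $V_n/T_n\to0$ in probability.*

*(b) For each $a\in(0,1)$ there is a model satisfying (A1)–(A3) and (A4)(ii), with $\alpha(k)=O(k^{-a})$ and the quantity in (A4)(i) bounded, in which Theorem 3.1(i) fails.*

**Remark 3.7.** The method has two costs. First, a geometric variable with small parameter has second moment about twice its squared mean. For independent data and the uniform kernel, return times therefore roughly double the variance.

Second, (A3) cannot simply be dropped. Let a fair coin decide whether $X_i$ repeats $X_{i-1}$ or is drawn afresh. Let $Y_i$ be uniform on $[1/2,1]$ in the first case and on $[0,1/2]$ in the second. With the uniform kernel, a repeated visit has weight $1$. The estimator then follows the law of the fresh responses rather than $F^x$.

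## 4. Appendix

*Proof of Lemma 3.2.* Let $\mathcal X_i=\sigma(X_j,U_j:j\le i)$. At a visit, $F^{X_i}$ is continuous by (A1). So $G_i$ is uniform given $\mathcal X_i$, by (A3). Since $H_i=\int1\{Y_i\le y-b_it\}H'(t)\,dt$, we have at a visit
$$E\big[\,|H_i-1\{G_i\le F\}|\ \big|\ \mathcal X_i\big]\le\int|F^{X_i}(y-b_it)-F|\,H'(t)\,dt\le C\delta_i,$$
where $\delta_i=a_i^{\beta_1}+b_i^{\beta_2}$. The weight $W_i$ is $\mathcal X_i$-measurable. As $\delta_i$ is nonincreasing, $\sum_{i\le n}W_i\delta_i\le\sum_{i\le n}\delta_i$. □

Cut $\{1,\dots,n\}$ after each visit, and call the resulting intervals *gaps*. The sum of their squared lengths is $V_n^2$. With $\xi_\infty=0$, we have
$$S_n=\sum_{t=1}^n\xi_{R_t},\qquad V_n^2=\sum_{t=1}^n(2w_t-1). \tag{4.1}$$
The first identity writes $S_n$ as a sum of bounded terms, however large the clusters are.

Until the end of the proof of Lemma 3.4, we use only the following property.

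**(P)** The sequence $(I_t,\xi_t)$ has mixing coefficients at most $\alpha(k)$. On $\{I_t=1\}$, the law of $\xi_t$ given $I_1,\dots,I_t$ is the law $\nu$ of $B_1-F$.

Property (P) also holds with $I_t(B_t-F)$ in place of $\xi_t$. We need two inequalities.

**Lemma 4.1.** *Let $1\le k\le n$. Let $\eta_1,\dots,\eta_n$ be bounded and centred, with $\eta_t$ determined by the times $t,\dots,t+k-1$. Let $\Sigma_j$ be their sums over successive blocks of $k$ indices. Then, for $u>0$,*
$$P\Big(\Big|\sum_t\eta_t\Big|>u\Big)\le C\Big(u^{-2}\sum_jE\Sigma_j^2+\rho(k)\Big).$$

*Proof.* Split the blocks into three classes according to $j$ modulo $3$. Within a class, the sums are separated by at least $k$. Apply the covariance inequality once per block, and use $\alpha(k)\le A(k)/k$. The characteristic function $\varphi$ of the total $\Sigma$ of a class then satisfies
$$|1-\varphi(s)|\le \tfrac12s^2\sum_jE\Sigma_j^2+32\rho(k).$$
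Conclude with the truncation inequality $P(|\Sigma|>u)\le2\sup_{|s|\le2/u}|1-\varphi(s)|$. □

**Lemma 4.2.** *Let $J\subset[1,n]$ be an interval of at most $v$ integers, and let $E_t\subset[t,n]$ be deterministic sets. Put*
$$\eta_t=\xi_{R_t}1\{R_t\in E_t\},\qquad\Lambda=E\sum_{t\in J}(2w_t-1)1\{R_t\in E_t\}.$$
*Then $E\eta_t=0$, and for $0<\kappa\le1/2$,*
$$E\Big(\sum_{t\in J}\eta_t\Big)^2-\sigma^2\Lambda\le4\kappa\Lambda+16|J|A(v)/\kappa .$$
*If $E_t=J\cap[t,t+h)$ for some $h$, the same bound holds for the modulus of the left side.*

*Proof.* The event $\{R_t=r\}$ is determined by $I_t,\dots,I_r$. By (P), $\xi_r$ has law $\nu$ on this event, so $E\eta_t=0$. For $t<t'$, put $g=\lceil\kappa(t'-t)\rceil$ and split $E\eta_t\eta_{t'}$ into three cases.

If $R_t\ge t'$, then $R_t=R_{t'}$. These contributions, together with the diagonal terms, total at most $\sigma^2\Lambda$. They total exactly $\sigma^2\Lambda$ in the special case.

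The variable $\eta_t1\{R_t\le t'-g\}$ is separated by $g$ from the centred variable $\eta_{t'}$. So the case $R_t\le t'-g$ contributes at most $4\alpha(g)$ in modulus. The total over ordered pairs is at most $16|J|A(v)/\kappa$.

In the remaining case, $0<t'-R_t<\kappa(t'-t)$. For a given $t$, this allows at most $2\kappa w_t$ values of $t'$. The total is at most $4\kappa\Lambda$. □

*Proof of Lemma 3.3.* (a) Let $N$ be the number of visits in $(n/2,n]$. This interval is covered by at most $N+1$ gaps, so $V_n^2\ge n^2/(4(N+1))$ by the Cauchy–Schwarz inequality. Since $E(N+1)=n\bar p_n$, Markov's inequality gives the claim.

(b) Put $v_0=\sqrt{n/\bar p_n}$, so that (A4)(i) says $\rho(v_0)\to0$. By (a), $v\ge cv_0$. Since $\alpha$ is nonincreasing, $A(v)\le2A(v_0)\max(1,v/v_0)$. Hence $\rho(v)\to0$.

Let $Q=\sum_t\min(w_t,v)$. Its sums over blocks of length $v$ lie in $[0,v^2]$, so their variances total at most $v^2EQ$. Also $Q\le V_n^2$, so $P(Q\le v^2)\ge\delta$. If $EQ>2v^2$, Lemma 4.1 gives
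$$\delta\le C\big(v^2/EQ+\rho(v)\big).$$
Therefore $EQ=O(v^2)$. Finally, $M_n\le v+Q/v$, and so
$$V_n^2\le2Q\max(1,M_n/v)\le2Q(1+Q/v^2).\qquad\square$$

*Proof of Lemma 3.4.* It suffices to show that every subsequence has a further subsequence along which the claim holds. All choices below depend only on $\alpha$ and on the law of $(I_t)$. They are therefore the same for $S_n$ and $S_n^*$.

*Step 1: scales and blocks.* For Borel sets $D\subset[0,1]$, put
$$\mu_n(D)=v^{-2}E\sum_t(2w_t-1)1\{w_t/v\in D\}.$$
These measures have bounded mass by Lemma 3.3. We may assume that $\mu_n\to\mu$ weakly. Let $\mu_0=\mu(\{0\})$.

Choose $\lambda=\lambda_n\to0$ so slowly that, with $h=\lceil\lambda^4v\rceil$,
$$\lambda^{-8}\rho(v)\to0,\qquad\mu_n([0,h/v])\to\mu_0 .$$
Put $\ell=\lceil\lambda v\rceil$. Since $v\le n$, we have $\rho(v)\ge1/v$. Thus $h\sim\lambda^4v$ and $\ell\sim\lambda v$.

Divide the integers into *cells* of length $\ell$. Call the last $h$ points of a cell its *corridor*, and the rest its *core*. The cells meeting $[1,n]$ give cores $J_1,\dots,J_m$, truncated to $[1,n]$, with $m\le3n/\ell$.

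Let $\mathcal D$ be the set of times among the last $2h$ points of a cell. Let $\mathcal G$ be the event that no gap of length at least $\ell/2$ ends at, or immediately follows, a visit in a corridor. We can position the grid so that
$$v^{-2}E\sum_{t\in\mathcal D}w_t1\{w_t\le h\}\to0,\qquad P(\mathcal G^c)\to0. \tag{4.2}$$
Indeed, by Lemma 3.3 the expected number of gaps of length at least $\ell/2$ is $O(v^2/\ell^2)$. The averages of the two quantities over the $\ell$ positions of the grid are therefore $O(h/\ell)$ and $O(hv^2/\ell^3)=O(\lambda)$.

*Step 2: short, intermediate and long waits.* Fix $\varepsilon\in(0,1)$ and put $k=\lfloor\varepsilon v\rfloor$. Split both sums in (4.1) according as $w_t\le h$, $h<w_t\le k$, or $w_t>k$.

For the short waits, put
$$\zeta_j=v^{-1}\sum_{t\in J_j}\xi_{R_t}1\{R_t\in J_j,\ w_t\le h\}.$$
Every nonzero short term omitted from the $\zeta_j$ has $t\in\mathcal D$. By (4.2) and Lemmas 4.1 and 4.2, with blocks of length $v$, the short part of $S_n/v$ is $\sum_j\zeta_j+o_P(1)$.

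The terms with $w_t\le h$ and $R_t=\infty$ contribute at most $h^2=o(v^2)$ to $V_n^2$. Hence Lemma 4.2, with $\kappa$ arbitrarily small, and (4.2) give
$$\sum_jE\zeta_j^2\to\sigma^2\mu_0. \tag{4.3}$$

The short part of $V_n^2/v^2$ tends to $\mu_0$ in probability. This follows from Lemma 4.1 with blocks of length $h$: the block sums of $(2w_t-1)1\{w_t\le h\}$ lie in $[0,2h^2]$, and $\rho(h)\le\lambda^{-8}\rho(v)\to0$.

The intermediate part of $V_n^2/v^2$ has mean at most $\mu((0,\varepsilon])+o(1)$. By Lemmas 4.1 and 4.2, the intermediate part of $S_n/v$ exceeds $u$ in modulus with probability at most $Cu^{-2}\mu((0,\varepsilon])+o(1)$. Note that $\mu((0,\varepsilon])\to0$ as $\varepsilon\to0$.

It remains to treat the long waits. A gap of length $\tau$ contributes $(\tau^2-k^2)_+$ to the long part of $V_n^2$. If it ends at a visit $r$, it contributes $(\tau-k)_+\xi_r$ to the long part of $S_n$.

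Let $N_j$ indicate that $J_j$ contains a visit. Let $\chi_j$ be the value of $\xi$ at its first visit, or $0$ if there is none. Set $N_{m+1}=1$ and $\chi_{m+1}=\zeta_{m+1}=0$. Let $e_j$ be the number of consecutive cores without visits immediately before core $j$, capped at $\lceil\lambda^{-2}\rceil$. Put
$$g_j=(\ell e_j-k)_+/v,\qquad q_j=N_j(\ell^2e_j^2-k^2)_+/v^2 .$$

Work on $\mathcal G$. A maximal run of $e\ge3$ cores without visits lies in a single gap, whose length satisfies $|\tau-\ell e|\le2\ell$. If the run is followed by core $j\le m$, this gap ends at the first visit of $J_j$. Conversely, every gap of length at least $5\ell$ arises in this way.

Since $V_n/v$ is tight, only $O_P(1)$ gaps are longer than $k/2$, and the cap is inactive with probability tending to one. Hence the long parts of $S_n/v$ and $V_n^2/v^2$ are $\sum g_j\chi_j+o_P(1)$ and $\sum q_j+o_P(1)$. Altogether,
$$E\,e^{\mathrm isS_n/v-\gamma V_n^2/v^2}=e^{-\gamma\mu_0}\,E\prod_{j=1}^{m+1}e^{\mathrm is\zeta_j+\mathrm isg_j\chi_j-\gamma q_j}+r_n(\varepsilon), \tag{4.4}$$
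where $\lim_{\varepsilon\to0}\limsup_n|r_n(\varepsilon)|=0$.

*Step 3: independent blocks.* The triple $(N_j,\chi_j,\zeta_j)$ depends only on the times in $J_j$. Replace these triples by independent copies, in the order $j=m,m-1,\dots,2$.

At stage $j$, integrate out the later copies. The product in (4.4) becomes a sum of at most $\lambda^{-2}+2$ terms, one for each value of $e_j$. Each term is a function of the earlier triples times a function of the $j$-th triple, both bounded by $1$. The replacement therefore changes the expectation by at most $16(\lambda^{-2}+2)\alpha(h)$. The total change is
$$O\Big(\lambda^{-2}\,\frac n\ell\,\frac{A(v)}h\Big)=O\big(\lambda^{-7}\rho(v)\big)\to0 .$$

*Step 4: computation.* Now let the triples be independent, and condition on all the $N_j$. This fixes the $g_j$ and $q_j$.

Since $|\zeta_j|\le\ell/v$, the conditional covariance of $e^{\mathrm is\zeta_j}$ and $e^{\mathrm isg_j\chi_j}$ has modulus at most
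$$2s^2(\ell/v)N_jg_j\le s^2(\ell/k)\,q_j .$$
The function $qe^{-\gamma q}$ is bounded on $[0,\infty)$. Neglecting all these covariances thus changes (4.4) by $O(\ell/k)=o(1)$.

We have $E\zeta_j=0$, and $\zeta_j=0$ when $N_j=0$. So $E[\zeta_j\mid N_j]=0$. By (4.3), the sum $\sum_jE[\zeta_j^2\mid N_j]$ has mean tending to $\sigma^2\mu_0$. Its variance is $O(\ell^2/v^2)$. Taylor's formula then gives
$$\prod_jE[e^{\mathrm is\zeta_j}\mid N_j]\to e^{-s^2\sigma^2\mu_0/2}\quad\text{in probability}.$$

Finally, by (P), $\chi_j$ has law $\nu$ given $N_j=1$. Writing $\hat\nu$ for its characteristic function, we find that (4.4) equals
$$e^{-(\gamma+s^2\sigma^2/2)\mu_0}\;E\Big[e^{-\gamma\sum_jq_j}\prod_{j\le m}\hat\nu(sg_j)^{N_j}\Big]+r_n(\varepsilon)+o(1).$$
The main term depends only on $\nu$ and on the law of $(I_t)$, so it is the same for $S_n^*$. Let $n\to\infty$ and then $\varepsilon\to0$. □

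*Proof of Theorem 3.5.* We first note a factorization property. Consider finitely many disjoint intervals of time, in which the visit probabilities tend to zero uniformly. Delete the last $h_n$ points of each interval, where $h_n\to\infty$ slowly. With probability tending to one, this removes no visit. The covariance inequality then shows that bounded functions of the visits in the different intervals, and of the $G_i$ at those visits, are asymptotically independent.

Let $\pi_n(k)$ be the probability of no visit in $k$ consecutive steps, when the bandwidth is held fixed at $a_n$. The same argument gives
$$\sup_{j,k}|\pi_n(j+k)-\pi_n(j)\pi_n(k)|\to0 .$$
Also $0\le\pi_n(k)-\pi_n(k+1)\le p_n$, and $\pi_n(n)\to e^{-\theta}$ by (3.2). Hence $\pi_n(k_n)\to e^{-\theta u}$ whenever $k_n/n\to u$. This follows first for rational $u$, and then for all $u$ by monotonicity.

Now let $0<s<t\le1$. Since $K$ and $(a_i)$ are nonincreasing, the probability of no visit in $(sn,tn]$ has lower and upper limits between $e^{-\theta(t-s)/s}$ and $e^{-\theta(t-s)/t}$. Subdividing the interval and using the factorization property, we obtain
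$$P(\text{no visit in }(sn,tn])\to(s/t)^\theta. \tag{4.5}$$

Let $t_1>t_2>\cdots$ be a Poisson process on $(0,1]$ with intensity $\theta\,dt/t$, carrying i.i.d. uniform marks $G_j'$. We claim that, for bounded measurable $f$,
$$\frac1n\sum_{i\le n}W_if(G_i)\xrightarrow{\mathcal D}\sum_{j\ge1}(t_j-t_{j+1})f(G_j'). \tag{4.6}$$

Put $u_j=\varepsilon^{1-j/L}$ for $0\le j\le L$. For each interval $(u_{j-1}n,u_jn]$, record whether it contains a visit and, if so, the value of $G$ at the first one. By Lemma 3.2, (4.5) and the factorization property, these records converge jointly in law to those of the marked Poisson process.

The left side of (4.6) equals $n^{-1}\sum_{t\le n}f(G_{R_t})1\{R_t\le n\}$. When $t$ lies in an interval without visits, the summand is determined by the records. The remaining times contribute, in mean modulus, at most
$$\|f\|_\infty\big(\varepsilon+1-\varepsilon^{\theta/L}\big)+o(1).$$
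The same bound holds for the Poisson process. Letting $L\to\infty$ and then $\varepsilon\to0$ proves (4.6).

By the Cramér–Wold device, (4.6) holds jointly for finitely many functions. Taking $f=1$ gives $T_n/n\xrightarrow{\mathcal D}t_1>0$. Since $E|\Delta_n|=o(n)$ by Lemma 3.2, we obtain, jointly for finitely many $y$,
$$\widetilde F_n^x(y)\xrightarrow{\mathcal D}\sum_{j\ge1}\frac{t_j-t_{j+1}}{t_1}\,1\{G_j'\le F^x(y)\}.$$
The variables $1-t_{j+1}/t_j$ are i.i.d. with law $\mathrm{Beta}(1,\theta)$. The limit is therefore Sethuraman's stick-breaking representation [19] of the Dirichlet process with parameter $\theta F^x$. □

*Proof of Proposition 3.6.* In both examples $K$ is uniform, $H$ is normal, $b_i=1/i$ and $y=1/2$. Each $Y_t$ is uniform on $[0,1]$ given all the covariates. So (A2) and (A3) hold, and (A1) holds with $\beta_2=1$ and any $\beta_1$.

Both models are built from a Poisson family of time intervals with i.i.d. uniform marks. Deleting the intervals that contain both $0$ and $k$ makes the past and the future independent. Hence $\alpha(k)$ is at most a constant times the expected number of such intervals.

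(a) Put $L(u)=\lceil\sqrt{\log(e+1/u)}\,\rceil$. At each $t\in\mathbb Z$, independently, start two kinds of intervals, each carrying a *level* $u>0$:

- short intervals $\{t\}$, with intensity $du/2$;
- long intervals $\{t,\dots,t+L(u)-1\}$, with intensity $du/(2L(u))$.

Let $\mathcal E_t$ be the lowest level among the intervals containing $t$, and let $Y_t$ be the mark of that interval. The variable $\mathcal E_t$ is standard exponential.

Take $\mathcal F=C[0,1]$ with the uniform norm, and $x=0$. Let $\phi_0$ be the small-ball function of Wiener measure. Draw the $X_t$, conditionally independently, from Wiener measure given $\phi_0(\|X_t\|)=1-e^{-\mathcal E_t}$. Each $X_t$ is then a Brownian motion, and $\alpha(k)=O(e^{-k^2})$.

Choose $a_n$ so that $p_n=1-e^{-u_n}$, where $u_n=\sqrt{\log(n+2)}/(n+2)$. Visits are then the events $\{\mathcal E_t<u_t\}$. Since $-\log\phi_0(r)\sim\pi^2/(8r^2)$, we have $a_n\asymp(\log n)^{-1/2}$, and $\phi_0(tr)/\phi_0(r)\to0$ for $t<1$. Also $np_n\sim\sqrt{\log n}$. Thus (A4), and (H1)–(H5) of [6], hold with $\beta_1=1$.

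The short intervals alone give, for every integer $h\ge1$,
$$P(M_n>2h)\le(n/h)\,e^{-hu_n/2}.$$
Since $nu_n\to\infty$, it follows that $M_n=o_P(\sqrt{n/u_n})$. Lemma 3.3(a) gives $M_n/V_n\to0$ in probability. Hence $Z_n$ is asymptotically normal and $V_n/T_n\to0$.

Now consider long intervals starting in $(n/2,3n/4]$ with level in $(u_n/2,u_n)$. Their number is Poisson, with mean tending to $1/16$. The probability that one of them meets an interval of lower level is $O(u_n\sqrt{\log n})\to0$. If such an interval exists and meets no lower one, its mark receives total weight at least $(1/2-o(1))n$ in $\sum p_i^{-1}K_i$.

This sum has mean $n$, so it exceeds $100n$ with probability at most $0.01$. Therefore, for large $n$, with probability at least $0.04$, a single mark has relative weight at least $1/300$ in $\widehat F_n^x$. This event does not depend on the marks. Moving that mark from $[0,1/4]$ to $[3/4,1]$ changes $\widehat F^x_n(1/2)$ by at least $(1-o(1))/300$. So $\widehat F_n^x(1/2)$ is not consistent.

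(b) Let the $X_i$ be i.i.d. uniform on $[0,1]$, and take $x=0$. Put $a_i=p_i=i^{-\gamma}$ with $\gamma=(1-a)/(1+a)$, and take $\beta_1=1/\gamma$. Then (A4)(ii) holds.

Independently, take intervals $[s,s+l)$ with intensity $l^{-2-a}\,ds\,dl$ on $\mathbb R\times[1,\infty)$. Let $Y_t$ be the mark of the longest interval containing $t$, or a fresh uniform variable if there is none. Then $\alpha(k)=O(k^{-a})$, and the quantity in (A4)(i) is bounded.

Put $v=n^{1/(1+a)}$. We have $EV_n^2\le2n/p_n=2v^2$, so $P(V_n\le2v)\ge1/2$.

Fix $z\ge4$. For large $n$, with probability at least $cz^{-1-a}$, some interval inside $[1,n]$ has length at least $zv$; here $c$ does not depend on $z$. The probability that an interval longer than $v$ contains $1$ or $n$ tends to zero. Outside that event, the longest interval inside $[1,n]$ shows its mark throughout. On $\{V_n\le2v\}$, this mark receives weight at least $zv-1-M_n\ge(z-3)v$.

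Given the covariates and the unmarked intervals, $S_n$ is a sum of independent symmetric terms. Its modulus is at least that of the largest term with probability at least $1/2$. Since $Z_n=S_n/V_n+o_P(1)$, we conclude that
$$\liminf_nP\big(|Z_n|>(z-3)/5\big)\ge cz^{-1-a}.$$
For large $z$, this exceeds the bound in Theorem 3.1(i). □
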